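# Distributed Learning with Event-Triggered Communication: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which monotone schedules make the event-triggered algorithm DETSGRAD of George and Gurram converge on all smooth, lower-bounded, non-convex problems. Let $\alpha_k$ be the gradient step, $\beta_k$ the consensus step and $\tau_k$ the triggering threshold. On every connected network of at least two agents, and in every dimension $d\ge2$, the agents reach consensus and stationarity in mean square on all such problems if and only if
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad \alpha_k/\beta_k\to0,\qquad \sum_k\alpha_k\tau_k^2<\infty .$$
These conditions also give almost sure convergence. No bound on the gradients or on data heterogeneity is needed, and no Hessian is used. When the last condition alone fails, we construct coercive objectives on which the algorithm, with exact gradients, drives every agent's loss to $+\infty$. For the original trigger, the result identifies the exact region of step-size exponents, even within the original, smaller problem class.

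## I. Introduction

Training data are often spread over devices that cannot pool them, for reasons of bandwidth or privacy. In peer-to-peer learning, each device runs stochastic gradient descent (SGD) on its own data and mixes its model with those of its neighbors. Event triggering lowers the cost of mixing: a device stays silent until its model is a prescribed distance from the copy it last sent.

Such a method requires a gradient step, a consensus step and a threshold. George and Gurram [1] proved mean-square convergence for a narrow family of these schedules, with a threshold proportional to the gradient step. Larger thresholds allow longer silences, so it matters how large they may be. Here we characterize all monotone schedules for which convergence is guaranteed.

## II. Related work

### A. Distributed Non-Convex Optimization

Zeng and Yin [2] analyze decentralized gradient descent as descent on a penalized objective. We use this viewpoint, as does [1]. Finite-time bounds for decentralized SGD appear in [3], and for diminishing consensus weights in [4].

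Without triggering, Swenson et al. [5] prove almost sure convergence for $\alpha_k\asymp k^{-\delta_2}$ and $\beta_k\asymp k^{-\delta_1}$, where $0<\delta_1<\delta_2$ and $1/2<\delta_2\le1$. They need only local smoothness, but assume outward-pointing gradients at infinity and a dense set of non-critical values.

### B. Centralized SGD

Last-iterate convergence for smooth, lower-bounded objectives is classical [6]. Li and Milzarek [7] establish it under the noise condition of [8]. We borrow three ideas from the centralized literature: the excursion argument of [6, 7], the use of an envelope as a Lyapunov function [9], and the passage from almost sure to mean-square convergence through an integrable supremum, used for example in [10].

### C. Event-Triggered SGD

The closest result is Theorem 6 of [1]. It assumes that the objectives, gradients and Hessians are all Lipschitz, that $\tau_k=\upsilon_0\alpha_k$, and that
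$$0<3\delta_1<\delta_2\le1,\qquad \delta_1/2+\delta_2>1. \tag{1}$$
These inequalities force $\delta_2>6/7$.

Later methods include SPARQ-SGD [11], EventGraD [12], triggered gradient tracking [13] and event-triggered gossip [14]. Their non-convex guarantees are upper bounds, typically on a time-averaged gradient norm. We know of no earlier result showing that a summability condition on the threshold is necessary.

### D. Contribution

We make three contributions. (i) We prove almost sure and mean-square convergence under four conditions on the schedule, assuming of the objectives only that they are smooth and bounded below. (ii) We show that triggering alone can cause divergence whenever $\sum\alpha_k\tau_k^2=\infty$, even if $\tau_k\to0$. The example follows the actual triggering rule and exists on every connected graph. (iii) We show that the other three conditions are necessary as well.

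### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $p$-norm. The graph has adjacency matrix $[a_{ij}]$, with entries in $\{0,1\}$ and $a_{ii}=0$. Its Laplacian $\mathcal L$ has second smallest eigenvalue $\lambda$ and largest eigenvalue $\lambda_n$. Put
$$\mathbf L=\mathcal L\otimes I_d,\qquad J=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_d,\qquad M=I-J .$$
The letter $C$ denotes finite deterministic constants that do not depend on the iteration index.

## III. Distributed machine learning

Agent $i\in\{1,\dots,n\}$ holds a risk function $f_i:\mathbb R^d\to\mathbb R$, such as the average loss over its samples. The network seeks a critical point of $f=\sum_if_i$.

For a stacked vector $\mathbf w=(w_1,\dots,w_n)$, let $F(\mathbf w)=\sum_if_i(w_i)$. If $\mathbf w_k$ stacks the local models $w_i(k)$, the consensus error is $\tilde{\mathbf w}_k=M\mathbf w_k$. We measure progress by
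$$R_k=\|\tilde{\mathbf w}_k\|^2+\Big\|\sum_{i=1}^n\nabla f_i(w_i(k))\Big\|^2 .$$
*Mean-square convergence* means $\mathbb E R_k\to0$. This is the combined limit statement of Theorems 1 and 6 of [1]. For Lipschitz gradients it implies $\mathbb E\|\nabla f(w_i(k))\|^2\to0$ for every agent.

## IV. Distributed event-triggered SGD

Fix $p\in[1,\infty]$ and a deterministic $\mathbf w_0$, and set $\hat w_i(0)=w_i(0)$. At time $k\ge1$, agent $i$ broadcasts if
$$\|w_i(k)-\hat w_i(k-1)\|_p\ge\tau_k. \tag{2}$$
In that case $\hat w_i(k)=w_i(k)$, and otherwise $\hat w_i(k)=\hat w_i(k-1)$. Given a stochastic gradient $g_i(k)$, the update is
$$w_i(k+1)=w_i(k)-\beta_k\sum_ja_{ij}\big(\hat w_i(k)-\hat w_j(k)\big)-\alpha_kg_i(k). \tag{3}$$
The algorithm of [1] is the case $p=1$, $\tau_k=\upsilon_0\alpha_k$.

With $\mathbf e_k=\mathbf w_k-\hat{\mathbf w}_k$ and $\boldsymbol\zeta_k=\mathbf g_k-\nabla F(\mathbf w_k)$, we have
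$$\mathbf w_{k+1}=(I-\beta_k\mathbf L)\mathbf w_k+\beta_k\mathbf L\mathbf e_k-\alpha_k\big(\nabla F(\mathbf w_k)+\boldsymbol\zeta_k\big),\qquad \|\mathbf e_k\|\le\sqrt{nd}\,\tau_k. \tag{4}$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is bounded below. We add constants so that $f_i\ge0$.

**Lemma 1.** *If $\Phi\ge0$ has an $L'$-Lipschitz gradient, then*
$$\Phi(y)\le\Phi(x)+\nabla\Phi(x)^\top(y-x)+\tfrac{L'}2\|y-x\|^2,\qquad \|\nabla\Phi(x)\|^2\le2L'\Phi(x).$$

*Proof.* Integrate along the segment, and then take $y=x-\nabla\Phi(x)/L'$. ∎

**Assumption 3.** The graph is undirected and connected, and $n\ge2$.

**Assumption 4.** The sequences $\alpha_k>0$, $\beta_k>0$ and $\tau_k\ge0$ are deterministic and non-increasing. The ratio $\gamma_k=\alpha_k/\beta_k$ is monotone, and $\beta_0\lambda_n\le1$.

**Lemma 2.** *If $\mathbf y=M\mathbf y$, then $\|(I-\beta_k\mathbf L)\mathbf y\|\le(1-\lambda\beta_k)\|\mathbf y\|$. If some vertex has degree $\nu$, then $\beta_k\le1/(\nu+1)$.*

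*Proof.* The first claim follows by diagonalization. For the second, take the vector equal to $\nu$ at the vertex, $-1$ at its neighbors and $0$ elsewhere. Its Rayleigh quotient is at least $\nu+1$. ∎

**Assumption 5.** For some filtration $(\mathcal F_k)$ and some $\sigma\ge0$, the noise $\boldsymbol\zeta_k$ is $\mathcal F_{k+1}$-measurable, and
$$\mathbb E[\boldsymbol\zeta_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\boldsymbol\zeta_k\|^2\mid\mathcal F_k]\le\sigma^2(1+F(\mathbf w_k)).$$

By Lemma 1, this includes the noise models of [1] and [8]. The conditions we study are
$$\text{(C1)}\ \sum_k\alpha_k=\infty,\qquad \text{(C2)}\ \sum_k\alpha_k^2<\infty,\qquad \text{(C3)}\ \gamma_k\to0,\qquad \text{(C4)}\ \sum_k\alpha_k\tau_k^2<\infty .$$
We write $t_k=\sum_{j<k}\alpha_j$.

## V. Convergence analysis

We first bound a Lyapunov function (Theorem 1). Consensus, rates and convergence follow in Theorems 2–4. Theorem 5 gives the divergent example, and Theorem 6 states the resulting characterization. The proofs are in the supplementary material.

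The analysis in [1] uses the penalized objective
$$U_\gamma(\mathbf w)=F(\mathbf w)+\frac1{2\gamma}\mathbf w^\top\mathbf L\mathbf w .$$
Its curvature is of order $1/\gamma$, which magnifies both the noise and the triggering error. We therefore give it the small weight $\gamma^2$ and add its minimum over all disagreements:
$$\Psi_\gamma(\mathbf x)=\min_{\mathbf u=M\mathbf u}U_\gamma(\mathbf x+\mathbf u),\qquad V_k=1+\Psi_{\gamma_k}(J\mathbf w_k)+\kappa\gamma_k^2U_{\gamma_k}(\mathbf w_k),$$
where $\kappa=16(L^2+1)/\lambda^2$.

In Theorems 1–4, Assumptions 1–5 and (C1)–(C4) are in force.

**Theorem 1.** *We have $\mathbb E\sup_kV_k<\infty$ and*
$$\sum_k\alpha_k\,\mathbb E\Big\|\sum_i\nabla f_i(w_i(k))\Big\|^2<\infty .$$

**Theorem 2.** *Almost surely $\tilde{\mathbf w}_k\to0$. Moreover, $\mathbb E\sup_k\big(\|\tilde{\mathbf w}_k\|^2+F(\mathbf w_k)\big)<\infty$.*

For explicit rates, consider the power laws
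$$\beta_k=\frac{\beta_0}{(k+1)^{\delta_1}},\qquad \alpha_k=\frac{\alpha_0}{(k+1)^{\delta_2}},\qquad \tau_k=\frac{\tau_0}{(k+1)^{\delta_3}}, \tag{5}$$
with non-negative exponents, positive prefactors and $\beta_0\lambda_n\le1$.

**Theorem 3.** *Draw $k^*\in\{0,\dots,K\}$ independently of the run, with probabilities proportional to $\alpha_k$. Then*
$$\mathbb E\Big\|\sum_i\nabla f_i(w_i(k^*))\Big\|^2=O(1/t_{K+1}).$$
*Under (5), we also have $\mathbb E\|\tilde{\mathbf w}_k\|^2=O(\gamma_k^2+\tau_k^2)$, and the expected number of broadcasts up to time $K$ is $O(K^{1-\delta_1+\delta_3})$.*

**Theorem 4.** *Almost surely $R_k\to0$, and $\mathbb ER_k\to0$.*

The need for (C4) comes from the following mechanism. Suppose that every agent but one has just broadcast. Its neighbors then pull the late agent over a distance of order $\tau_k$, while the gradient steps add up to only $O(\gamma_k)$. That agent can thus be dragged up a ramp whose height is of order $\tau_k^2$. We arrange for this to recur at a constant rate on the time scale $t_k$, so the total height gained is of order $\sum\alpha_k\tau_k^2$.

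**Theorem 5.** *Let $d\ge2$, $p\in[1,\infty]$ and $L>0$. Suppose that Assumptions 3 and 4, (C1) and (C3) hold, and that $\sum\alpha_k\tau_k^2=\infty$. Then there are coercive functions $f_i$ with bounded, $L$-Lipschitz gradients such that (2)–(3), run with exact gradients from $\mathbf w_0=0$, satisfies*
$$f_i(w_i(k))\to\infty\ \text{ and }\ f(w_i(k))\to\infty\ \text{ for all }i,\qquad \limsup_k\Big\|\sum_i\nabla f_i(w_i(k))\Big\|>0 .$$

**Theorem 6 (main result).** *Fix $d\ge2$, $p\in[1,\infty]$, and a graph and schedule satisfying Assumptions 3 and 4. The following are equivalent.*

1. *$\mathbb ER_k\to0$ for every initial point and all objectives and stochastic gradients satisfying Assumptions 1, 2 and 5.*
2. *Conditions (C1)–(C4) hold.*

*Conditions (C1)–(C3) remain necessary, for every $d\ge1$, if the noise must have bounded variance and the $f_i$ must have bounded derivatives of every positive order.*

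## VI. Application to distributed supervised learning

Let $f_i$ be an average of non-negative sample losses with $L$-Lipschitz gradients, and let $g_i(k)$ be a uniformly sampled mini-batch gradient. Lemma 1 gives $\mathbb E[\|g_i(k)\|^2\mid\mathcal F_k]\le2Lf_i(w_i(k))$. Assumptions 1, 2 and 5 therefore hold however the data are divided among the agents. Weight decay is allowed, although it violates the Lipschitz assumption on $f_i$ in [1].

**Corollary 1.** *For $d\ge2$, the schedule (5) guarantees mean-square convergence if and only if*
$$\tfrac12<\delta_2\le1,\qquad \delta_1<\delta_2,\qquad \delta_3>\tfrac{1-\delta_2}2 .$$
*For $\tau_k=\upsilon_0\alpha_k$, the first two conditions are necessary and sufficient, both in our problem class and in that of [1].*

This is Theorem 6 applied to (5). For the second statement, note that (C2) implies (C4) when $\tau_k=\upsilon_0\alpha_k$.

| | George and Gurram [1] | This paper |
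|---|---|---|
| Assumed Lipschitz | $f_i,\ \nabla f_i,\ \nabla^2f_i$ | $\nabla f_i$ |
| Step exponents | region (1), sufficient | $\delta_1<\delta_2$ and $\frac12<\delta_2\le1$, exact |
| Threshold exponent | $\delta_3=\delta_2$ | $\delta_3>(1-\delta_2)/2$, exact |
| Convergence | mean square | mean square and almost sure |
| Attainable rate exponent $1-\delta_2$ | below $1/7$ | below $1/2$ |
| Consensus bound when $\delta_3=\delta_2$ | $O(k^{-\delta_2})$ | $O(k^{-2(\delta_2-\delta_1)})$ |

For $\alpha_k\asymp1/k$, the order used in the experiments of [1], the threshold may decay as slowly as $(\log k)^{-q}$ exactly when $q>1/2$. For every admissible $\delta_2$ one can choose $\delta_3<\delta_1$, so that the expected fraction of iterations with a broadcast tends to zero. The averaged rate $K^{-1/2}$ is already known for related methods [11, 14], and we do not claim to improve it.

## VII. Conclusion

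Four conditions on a monotone schedule decide whether event-triggered SGD converges on all smooth, lower-bounded problems. The only cost of triggering is the requirement $\sum\alpha_k\tau_k^2<\infty$, and it cannot be weakened.

Necessity is a worst-case statement: our objectives and noise are tailored to the schedule. The example for (C4) uses two dimensions and piecewise linear gradients. We leave open whether (C4) can be relaxed when $d=1$ or when the Hessians are Lipschitz.

---

# Supplementary Material

## S1. Useful Lemmas

Besides Doob's inequality and the convergence of $L^2$-bounded martingales, we use two classical facts.

* **Robbins–Siegmund [15], deterministic case.** Suppose non-negative sequences satisfy $v_{k+1}\le(1+a_k)v_k-u_k+b_k$ with $\sum(a_k+b_k)<\infty$. Then $v_k$ is bounded and $\sum u_k<\infty$.
* **Davis's inequality [16].** A real martingale with $N_0=0$ satisfies $\mathbb E\max_{k\le K}|N_k|\le C\,\mathbb E\big[(\sum_{k<K}(N_{k+1}-N_k)^2)^{1/2}\big]$, with a universal $C$.

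**Lemma S1 (envelope).** *Let $0<\gamma'\le\gamma\le\lambda/(2L)$, and let $\mathbf x,\mathbf x'$ lie in the range of $J$. The minimizer $\mathbf u$ defining $\Psi_\gamma(\mathbf x)$ is unique, and:*

(a) $\|\nabla F(\mathbf x+\mathbf u)\|^2\le2L\Psi_\gamma(\mathbf x)$ *and* $\|\mathbf u\|\le\frac\gamma\lambda\sqrt{2L\Psi_\gamma(\mathbf x)}$;

(b) $\Psi_\gamma(\mathbf x')\le\Psi_\gamma(\mathbf x)+(J\nabla F(\mathbf x+\mathbf u))^\top(\mathbf x'-\mathbf x)+\frac L2\|\mathbf x'-\mathbf x\|^2$;

(c) $\gamma\|\nabla U_\gamma(\mathbf w)\|\ge\frac\lambda2\|M\mathbf w-\mathbf u\|$ *whenever* $J\mathbf w=\mathbf x$;

(d) $\Psi_{\gamma'}(\mathbf x)\le\big(1+\frac{2L}\lambda(\gamma-\gamma')\big)\Psi_\gamma(\mathbf x)$.

*Proof.* On the range of $M$, the function $U_\gamma(\mathbf x+\cdot)$ is strongly convex with modulus $\lambda/\gamma-L\ge\lambda/(2\gamma)$. This gives uniqueness and (c).

The optimality condition is $\mathbf u=-\gamma\mathbf L^+\nabla F(\mathbf x+\mathbf u)$, where $\mathbf L^+$ is the pseudoinverse. Since $F(\mathbf x+\mathbf u)\le\Psi_\gamma(\mathbf x)$, Lemma 1 gives (a). For (b), use $\mathbf u$ as a competitor at $\mathbf x'$ and apply Lemma 1 to $F$.

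For (d), put $s=\gamma'/\gamma$ and $Q=\mathbf u^\top\mathbf L\mathbf u$. Optimality gives $\mathbf u^\top\nabla F(\mathbf x+\mathbf u)=-Q/\gamma$ and $Q\le2L\gamma^2\Psi_\gamma(\mathbf x)/\lambda$. With the competitor $s\mathbf u$,
$$\Psi_{\gamma'}(\mathbf x)\le F(\mathbf x+\mathbf u)+\frac{(1-s)Q}\gamma+\frac{L(1-s)^2Q}{2\lambda}+\frac{sQ}{2\gamma}\le\Psi_\gamma(\mathbf x)+\frac{(1-s)Q}\gamma .$$
The bound on $Q$ now gives (d). ∎

The next two lemmas are used for Theorem 5.

**Lemma S2 (steering).** *Let $A\ge1$ and $B=144A^4$. Suppose that $t_l-t_k$, $\ell$, $v^-$ and $v^+$ lie in $[1/A,A]$, and that $\alpha_j\le1/B$ and $|\omega_j|\le1/B$ for $k\le j<l$. Then there is a piecewise linear, $B$-Lipschitz function $v:[0,\ell]\to(0,B]$, with $v(0)=v^-$ and $v(\ell)=v^+$, such that*
$$z_k=0,\qquad z_{j+1}=z_j+\alpha_j(v(z_j)+\omega_j)$$
*increases strictly to $z_l=\ell$.*

*Proof.* Put $h=1/(16A^2)$. For $\mu\in[2h,8A^2]$, let $v$ interpolate linearly the values $v^-,\mu,\mu,v^+$ at $0,h,\ell-h,\ell$, and let $v=v^+$ beyond $\ell$. Its Lipschitz constant is at most $8A^2/h\le B$. All velocities $v+\omega_j$ lie in $[h,9A^2]$, so every step is positive and at most $h$. The endpoint $z_l$ is continuous in $\mu$.

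For $\mu=2h$, the velocity on $[h,\ell-h]$ is at most $3h$. Hence $z_l\le2h+3hA<\ell-h$.

For $\mu=8A^2$, the velocity is at least $1/(2A)$ everywhere and at least $7A^2$ on $[h,\ell-h]$. Suppose $z_l\le\ell$. The steps starting in either end piece cover a distance of at most $2h$, so
$$t_l-t_k\le2\cdot2h\cdot2A+\frac{A}{7A^2}<\frac1A,$$
a contradiction. Thus $z_l>\ell$, and some intermediate $\mu$ gives $z_l=\ell$. ∎

**Lemma S3.** *Let $|\cdot|$ be the $p$-norm on $\mathbb R^2$, with $1<p\le\infty$. Put $\mathbf a=(1,2)/|(1,2)|$ and $\mathbf b=(2,1)/|(2,1)|$. For all $\rho_1,\rho_2,\rho_3$ sufficiently close to $1$, there is $\eta\in\mathbb R^2$ with*
$$|\rho_1\mathbf a+\eta|=\rho_1,\qquad |\rho_2\mathbf b-\eta|=\rho_3,\qquad |\eta|\le C_p|\rho_2-\rho_3| .$$

*Proof.* The norm is smooth near $\mathbf a$ and $\mathbf b$. Its gradients there are positive multiples of $(2^{1-p},1)$ and $(1,2^{1-p})$, with $2^{-\infty}=0$. These are linearly independent. The implicit function theorem gives a locally unique $C^1$ solution $\eta(\rho_1,\rho_2,\rho_3)$ near $0$. It vanishes when $\rho_2=\rho_3$, which gives the bound. ∎

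## S2. Proof of Theorem 1

Since $F$ grows at most quadratically, induction in (4) shows that every $\mathbf w_k$ is square integrable. Hence every $V_k$ is integrable, and we may ignore finitely many indices. By (C3), $\gamma_k$ is non-increasing. Choose $k_0$ so that $\gamma_k\le\lambda/(2L)$ and $\alpha_kL\le1/6$ for $k\ge k_0$.

Let $\mathbf x_k=J\mathbf w_k$, and let $\mathbf u_k$ be the minimizer defining $\Psi_{\gamma_k}(\mathbf x_k)$. Put
$$\mathbf r_k=\tilde{\mathbf w}_k-\mathbf u_k,\qquad \mathbf G_k=J\nabla F(\mathbf x_k+\mathbf u_k),\qquad \mathbf h_k=\nabla U_{\gamma_k}(\mathbf w_k).$$
Lemmas 1 and S1(a) give
$$F(\mathbf w_k)\le2V_k+L\|\mathbf r_k\|^2,\qquad \|\nabla F(\mathbf w_k)\|\le C\sqrt{V_k}+L\|\tilde{\mathbf w}_k\|. \tag{S1}$$
In the next two steps we omit the index $k$.

*The envelope.* We have $\mathbf x_{k+1}-\mathbf x=-\alpha(J\nabla F(\mathbf w)+J\boldsymbol\zeta)$ and $\|J\nabla F(\mathbf w)-\mathbf G\|\le L\|\mathbf r\|$. By Lemma S1(b),
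$$\begin{aligned}\Psi_\gamma(\mathbf x_{k+1})-\Psi_\gamma(\mathbf x)&\le-\alpha\|\mathbf G\|^2+\alpha L\|\mathbf G\|\|\mathbf r\|-\alpha\mathbf G^\top\boldsymbol\zeta+\tfrac32L\alpha^2\big(\|\mathbf G\|^2+L^2\|\mathbf r\|^2+\|\boldsymbol\zeta\|^2\big)\\&\le-\tfrac\alpha4\|\mathbf G\|^2+\alpha L^2\|\mathbf r\|^2-\alpha\mathbf G^\top\boldsymbol\zeta+C\alpha^2\|\boldsymbol\zeta\|^2 .\end{aligned} \tag{S2}$$

*The penalized objective.* Equation (4) reads $\mathbf w_{k+1}-\mathbf w=-\alpha(\mathbf h+\boldsymbol\zeta-\mathbf L\mathbf e/\gamma)$. The gradient of $U_\gamma$ has Lipschitz constant $L_U=L+\lambda_n/\gamma\le2\lambda_n/\gamma$, and $\alpha L_U\le7/6$. Young's inequality gives
$$\frac\alpha\gamma\mathbf h^\top\mathbf L\mathbf e\le\frac\alpha{12}\|\mathbf h\|^2+\frac{C\alpha\tau^2}{\gamma^2}.$$
The inequality $\|y+z\|^2\le\frac87\|y\|^2+8\|z\|^2$ gives
$$\frac{L_U}2\|\mathbf w_{k+1}-\mathbf w\|^2\le\frac{2\alpha}3\|\mathbf h\|^2+\frac{C\alpha^2}\gamma\|\boldsymbol\zeta\|^2+\frac{C\alpha\tau^2}{\gamma^2}.$$
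In Lemma 1 for $U_\gamma$, the total coefficient of $\|\mathbf h\|^2$ is therefore at most $-\alpha/4$. Multiplying by $\gamma^2$ and using Lemma S1(c),
$$\gamma^2\big(U_\gamma(\mathbf w_{k+1})-U_\gamma(\mathbf w)\big)\le-\frac{\alpha\lambda^2}{16}\|\mathbf r\|^2-\alpha\gamma^2\mathbf h^\top\boldsymbol\zeta+C\alpha\tau^2+C\alpha^2\|\boldsymbol\zeta\|^2. \tag{S3}$$

*Changing $\gamma$.* The quantity $\gamma^2U_\gamma(\mathbf w)$ is non-decreasing in $\gamma$, and Lemma S1(d) controls $\Psi_\gamma$. Put $c_k=2L(\gamma_k-\gamma_{k+1})/\lambda$, a summable sequence, and $\mathbf q_k=\mathbf G_k+\kappa\gamma_k^2\mathbf h_k$. Adding (S2) to $\kappa$ times (S3) gives
$$\frac{V_{k+1}}{1+c_k}\le V_k-\frac{\alpha_k}4\big(\|\mathbf G_k\|^2+\|\mathbf r_k\|^2\big)-\alpha_k\mathbf q_k^\top\boldsymbol\zeta_k+C\alpha_k\tau_k^2+C\alpha_k^2\|\boldsymbol\zeta_k\|^2. \tag{S4}$$
The vector $\mathbf q_k$ is $\mathcal F_k$-measurable. Lemma S1(a) and $\|\mathbf h_k\|^2\le2L_UU_{\gamma_k}(\mathbf w_k)$ give $\|\mathbf q_k\|^2\le CV_k$.

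*Expectations.* By (S1), $\mathbb E\|\boldsymbol\zeta_k\|^2\le C\,\mathbb E(V_k+\|\mathbf r_k\|^2)$. After increasing $k_0$, the negative term in (S4) absorbs $C\alpha_k^2\mathbb E\|\mathbf r_k\|^2$. Thus
$$\frac{\mathbb EV_{k+1}}{1+c_k}\le(1+C\alpha_k^2)\mathbb EV_k-\frac{\alpha_k}8\mathbb E\big(\|\mathbf G_k\|^2+\|\mathbf r_k\|^2\big)+C\alpha_k\tau_k^2 .$$
By (C2), (C4) and Robbins–Siegmund, $\mathbb EV_k$ is bounded and $\sum\alpha_k\mathbb E(\|\mathbf G_k\|^2+\|\mathbf r_k\|^2)<\infty$. The summability claim follows from
$$\Big\|\sum_i\nabla f_i(w_i(k))\Big\|=\sqrt n\,\|J\nabla F(\mathbf w_k)\|\le\sqrt n\,(\|\mathbf G_k\|+L\|\mathbf r_k\|).$$
We also obtain
$$\mathbb EZ^2<\infty,\qquad\text{where } Z^2=\sum_k\alpha_k^2\|\boldsymbol\zeta_k\|^2. \tag{S5}$$

*The supremum.* The weights $\pi_k=\prod_{j=k_0}^{k-1}(1+c_j)^{-1}$ are at most $1$ and bounded away from $0$. Multiply (S4) by $\pi_k$ and sum. For $V_K^*=\max_{k_0\le k\le K}V_k$ this gives
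$$V_K^*\le C\Big(V_{k_0}+Z^2+\max_{l\le K}\Big|\sum_{k_0\le k<l}\pi_k\alpha_k\mathbf q_k^\top\boldsymbol\zeta_k\Big|\Big).$$
By Davis's inequality and Cauchy–Schwarz,
$$\mathbb EV_K^*\le C+C\,\mathbb E\big[\sqrt{V_K^*}\,Z\big]\le C+C\sqrt{\mathbb EV_K^*}.$$
So $\mathbb EV_K^*$ is bounded in $K$, and monotone convergence completes the proof. ∎

## S3. Proof of Theorem 2

By (S5), the tails $\mathbf T_k=\sum_{j\ge k}\alpha_j\boldsymbol\zeta_j$ exist and tend to zero almost surely. Doob's inequality gives $\mathbb E\sup_k\|\mathbf T_k\|^2<\infty$. The vector $\mathbf y_k=\tilde{\mathbf w}_k-M\mathbf T_k$ satisfies
$$\mathbf y_{k+1}=(I-\beta_k\mathbf L)\mathbf y_k+\beta_k\mathbf L(\mathbf e_k-\mathbf T_k)-\alpha_kM\nabla F(\mathbf w_k).$$
For $k\ge k_0$ we have $\alpha_kL\le\lambda\beta_k/2$. Lemma 2 and (S1) then give
$$\|\mathbf y_{k+1}\|\le\Big(1-\frac{\lambda\beta_k}2\Big)\|\mathbf y_k\|+\frac{\lambda\beta_k}2\chi_k,\qquad \chi_k=C\big(\|\mathbf T_k\|+\tau_k+\gamma_k\sqrt{V_k}\big).$$

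Monotonicity, (C1) and (C4) imply $\tau_k\to0$. By Theorem 1, $\chi_k\to0$ almost surely and $\sup_k\chi_k$ is square integrable. Since $\sum\beta_k=\infty$, the recursion gives $\mathbf y_k\to0$ and $\|\mathbf y_k\|\le\max\{\|\mathbf y_{k_0}\|,\sup_j\chi_j\}$. This proves both claims about $\tilde{\mathbf w}_k$.

Finally, (S1) and Lemma S1(a) give $F(\mathbf w_k)\le C(V_k+\|\tilde{\mathbf w}_k\|^2)$. ∎

## S4. Proof of Theorem 3

The first claim follows by dividing the sum in Theorem 1 by $t_{K+1}$.

By Theorem 2, $\mathbb E\|\boldsymbol\zeta_k\|^2$ is bounded. As in Section S3, for $k\ge k_0$ the conditional mean of $\tilde{\mathbf w}_{k+1}$ has norm at most
$$(1-\lambda\beta_k/2)\|\tilde{\mathbf w}_k\|+C\beta_k\big(\tau_k+\gamma_k\sqrt{V_k}\big).$$
Put $\rho_k=\gamma_k^2+\tau_k^2$. Convexity of the square and $\alpha_k^2\le\beta_k\gamma_k^2$ give
$$\mathbb E\|\tilde{\mathbf w}_{k+1}\|^2\le(1-\lambda\beta_k/2)\,\mathbb E\|\tilde{\mathbf w}_k\|^2+C\beta_k\rho_k .$$
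Under (5) we have $\delta_1<1$, so $\rho_{k+1}\ge(1-C/k)\rho_k\ge(1-\lambda\beta_k/4)\rho_k$ for large $k$. Induction yields $\mathbb E\|\tilde{\mathbf w}_k\|^2\le C\rho_k$.

Between consecutive broadcasts up to time $K$, an agent travels at least $\tau_K$ in the $p$-norm. By (4) and Theorem 2, $\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|\le C\beta_k$. The expected number of broadcasts after time $0$ is therefore at most $C\tau_K^{-1}\sum_{k<K}\beta_k=O(K^{1-\delta_1+\delta_3})$. ∎

## S5. Proof of Theorem 4

Put $b_k=\|J\nabla F(\mathbf w_k)\|$ and $\Gamma=1+\sup_k\|\nabla F(\mathbf w_k)\|$. Almost surely, $\Gamma<\infty$, $\sum\alpha_kb_k^2<\infty$, $\tilde{\mathbf w}_k\to0$ and $\mathbf T_k\to0$. Fix such an outcome.

Summing the recursion for $J\mathbf w_k$ gives, for all $l\ge k$,
$$|b_l-b_k|\le L\|\mathbf w_l-\mathbf w_k\|\le L\Gamma(t_l-t_k)+2L\sup_{j\ge k}\big(\|\mathbf T_j\|+\|\tilde{\mathbf w}_j\|\big).$$
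Suppose that $b_k\ge3\delta>0$ infinitely often. For every large such $k$, we have $b_l\ge\delta$ whenever $0\le t_l-t_k\le\delta/(L\Gamma)$. By (C1), it follows that $\sum_{l\ge k}\alpha_lb_l^2\ge\delta^3/(L\Gamma)$, which contradicts summability.

Hence $R_k\to0$ almost surely. By Theorem 2 and Lemma 1, $\sup_kR_k$ is integrable. Dominated convergence gives $\mathbb ER_k\to0$. ∎

## S6. Proof of Theorem 5

### A. Reductions and conventions

It suffices to treat $d=2$. In each further coordinate $z$, add $\sqrt{1+z^2}$ to every objective. That coordinate stays at zero.

We may assume $p>1$. A rotation by $45^\circ$ commutes with (3) and turns the $1$-norm trigger into the $\infty$-norm trigger with threshold $\tau_k/\sqrt2$.

It also suffices to obtain a gradient Lipschitz constant $H$ that is independent of the schedule. We can then apply the construction to the steps $\alpha_kL/H$ and multiply the objectives by $L/H$.

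Write $|\cdot|$ for the $p$-norm, and compare vectors coordinatewise. We construct
$$f_i(w)=\phi_{i1}(w^1)+\phi_{i2}(w^2)$$
by specifying the *speeds* $v_{ic}=-\phi_{ic}'$, $c=1,2$, from left to right. Fix
$$A=20n,\qquad B=144A^4,\qquad C_0=4B,\qquad H=2^{11}nC_0 .$$
Let $k\oplus T$ be the least $l$ with $t_l\ge t_k+T$. A *window* runs from a time $k$ to $k\oplus12$.

The agents are *aligned at time $k$ with speed $s$* if the following hold for some point $z$:

* all $w_i(k)$ equal $z$, and all earlier iterates are at most $z$;
* all $\hat w_i(k)$ coincide;
* each $v_{ic}$ has been specified exactly on $(-\infty,z^c]$, and $v_{ic}(z^c)=s$.

Dividing positions, speeds and thresholds by $s$ preserves the dynamics and the Lipschitz constants of the speeds. It divides their integrals by $s^2$. To *steer* an agent means to apply Lemma S2 in each coordinate, in these units.

Suppose that the agents are aligned with speed $s$, that $\alpha_k\le1/B$, and that $s'\in[s/2,2s]$. In an *ordinary window* we steer all agents identically, over a length $s$ in each coordinate, to the final speed $s'$. They broadcast simultaneously, so the consensus term vanishes and they end aligned.

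### B. Lifting one agent

**Lemma S4.** *There is $\epsilon\in(0,1/6)$, depending only on $n$ and $p$, with the following property. Suppose that the agents are aligned at time $k$ with speed $s$, that $H\gamma_k\le\epsilon$, and that*
$$(1-\epsilon)s\le\tau_j\le s\qquad(k\le j\le k\oplus12).$$
*Choose any agent and any $s'\in[s/2,s]$. The speeds can be extended continuously, by $H$-Lipschitz pieces with values in $[-Hs,Bs]$, so that:*

1. *the agents are aligned at time $k\oplus12$ with speed $s'$;*
2. *each coordinate advances by at most $4s$ and never falls below its value at time $k$;*
3. *each of the two speeds of the chosen agent has integral at most $(1-2n)C_0s^2$ over its new interval.*

We call this a *lifting window*.

*Proof.* Normalize $s=1$ and measure time from $t_k$. Label the chosen agent $1$, and let $\nu$ be its degree. The constants in $O(\epsilon)$ depend only on $n$ and $p$, and $\epsilon$ is taken small enough for the finitely many inequalities below. Note that $\alpha_j\le\gamma_j\le\epsilon/H$ for $j\ge k$, and that the coordinates of $\mathbf a$ and $\mathbf b$ lie in $[1/3,1]$.

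We will use the following observation.

(∗) Suppose that after a broadcast an agent increases strictly in both coordinates until time $l$, when its distance from the broadcast point is exactly $\tau_l$. Then its next broadcast is at time $l$.

Indeed, at each earlier time $j$ the distance is less than $\tau_l\le\tau_j$.

*Choice of times.* Put $j_1=k\oplus3$ and $q_0=k\oplus5$. Let $q_{m+1}$ be the largest integer with
$$\sum_{q_m\le j<q_{m+1}}\beta_j\le\frac1{\nu+1}.$$
Each block $[q_m,q_{m+1})$ is finite because $\sum\beta_j=\infty$, and non-empty by Lemma 2. Since $\beta_j$ is non-increasing, its sum over a block is at least $1/(2(\nu+1))$. The duration $t_{q_{m+1}}-t_{q_m}$ is at most $\gamma_{q_m}\le\epsilon$.

Take consecutive blocks until their total duration first reaches $1$. Over these blocks the threshold drops by at most $\epsilon$. One of them, say $[j_2,j_3)$, therefore satisfies
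$$\tau_{j_2}-\tau_{j_3}\le\epsilon(t_{j_3}-t_{j_2})\le\epsilon\gamma_{j_2}.$$
Put $T=t_{j_2}-t_{j_1}$ and $\theta=\sum_{j_2\le j<j_3}\beta_j$. Then
$$1\le T\le4,\qquad t_{j_3}\le6+2\epsilon,\qquad \theta\le\tfrac12,\qquad \tfrac14\le\nu\theta\le1-\tfrac1n. \tag{S6}$$

Apply Lemma S3 to $(\tau_{j_1},\tau_{j_2},\tau_{j_3})$. The resulting offset satisfies $|\eta|\le C_p\epsilon\gamma_{j_2}$. Since $\gamma_j$ is non-increasing,
$$\beta_j|\eta|=O(\epsilon)\,\alpha_j\qquad(j\le j_2). \tag{S7}$$
Define the velocity vectors
$$y_1=\frac{\mathbf b}T,\qquad y_i=\frac1T\Big(\tau_{j_2}\mathbf b-a_{i1}\eta\sum_{j_1\le j<j_2}\beta_j\Big)=\frac{\mathbf b}T+O(\epsilon)\quad(i\ne1).$$

*Stage 0: reset.* Keep all speeds equal to $1$ until the first broadcast time $j_0>k$. All agents broadcast together, and $j_0\le k\oplus1$. Take their common position as the origin, and put
$$X_1=\tau_{j_1}\mathbf a,\qquad X_2=X_1+\tau_{j_2}\mathbf b,\qquad D=X_2-(X_1+\eta)=\mathbf b+O(\epsilon).$$
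By the choice of $\eta$, we have $|X_1+\eta|=\tau_{j_1}$ and $|D|=\tau_{j_3}$.

*Stage 1: from $j_0$ to $j_1$.* Steer agent $1$ to $X_1+\eta$ and every other agent to $X_1$, with final speeds $y_i^c$. There is no consensus force. By (∗), all agents next broadcast at $j_1$.

*The ramp.* Before continuing, we determine where agent $1$ must be at time $j_2$. Let
$$\Lambda(x)=\max\{0,\min(x,\tfrac1{16}-x)\},\qquad v_c^*(z)=y_1^c-H\Lambda(X_2^c-z).$$
Consider the recursion
$$z_{j+1}=z_j+\alpha_jv_c^*(z_j)+\nu\beta_jD^c,\qquad j_2\le j<j_3. \tag{S8}$$
Each step map is a bounded continuous perturbation of the identity, so it maps onto $\mathbb R$. Hence some solution ends at $z_{j_3}=X_2^c$. Denote its initial value by $Q^c$.

Since $\alpha_j|v_c^*|\le H\gamma_j\beta_j\le\epsilon\beta_j$, this solution increases strictly, and
$$Q=X_2-\nu\theta\,\mathbf b+O(\epsilon).$$
By (S6), $X_2^c-Q^c>1/16$ and $Q^c-X_1^c-\eta^c\ge1/(4n)$. In particular, the whole ramp lies in $[Q^c,X_2^c]$, and $v_c^*=y_1^c$ at both endpoints.

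*Stage 2: from $j_1$ to $j_2$.* The consensus term adds $-\nu\beta_j\eta$ to agent $1$ and $a_{i1}\beta_j\eta$ to agent $i\ne1$.

Give each agent $i\ne1$ the constant speeds $y_i^c$, from $X_1^c$ up to a point fixed in Stage 4. By (S7) it increases strictly, and by the definition of $y_i$ it reaches $X_2$ at time $j_2$. By (∗), that is its next broadcast.

Steer agent $1$ to $Q$, with final speeds $y_1^c$. The perturbation in Lemma S2 is $\omega_j=-\nu\eta^c/\gamma_j=O(\epsilon)$. Since $X_1+\eta<Q<X_2$, this agent stays at distance less than $|D|=\tau_{j_3}$ from its last broadcast point, so it remains silent.

*Stage 3: from $j_2$ to $j_3$.* The consensus term now adds $\nu\beta_jD$ to agent $1$ and $-a_{i1}\beta_jD$ to agent $i\ne1$.

Set $v_{1c}=v_c^*$ on $[Q^c,X_2^c]$. Agent $1$ follows (S8) and reaches $X_2$ at time $j_3$. By (∗), it broadcasts exactly then. Meanwhile, for $i\ne1$,
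$$w_i(j)=X_2-a_{i1}\Big(\sum_{j_2\le l<j}\beta_l\Big)\mathbf b+O(\epsilon).$$
These agents stay above $X_1$ and within $1/2+O(\epsilon)$ of $X_2$. They therefore keep their constant speeds and remain silent. At time $j_3$ all stored copies equal $X_2$, and the consensus force vanishes.

*Stage 4: from $j_3$ to $j_4=j_3\oplus\frac23T$.* Every agent moves with velocity $y_i$, so
$$w_i(j)=X_2+\Big(\frac{t_j-t_{j_3}}T-a_{i1}\theta\Big)\mathbf b+O(\epsilon).$$
The distance from $X_2$ is at most $2/3+O(\epsilon)$, and nobody broadcasts. At time $j_4$ the coefficient of $\mathbf b$ is at least $1/6$, so each agent has passed all its earlier positions.

Stages 2–4 are therefore consistent with setting $v_{ic}=y_i^c$ on $[X_1^c,w_i^c(j_4)]$ for $i\ne1$, and $v_{1c}=y_1^c$ on $[X_2^c,w_1^c(j_4)]$.

*Stage 5: realignment.* By (S6), $t_{j_4}<9$. Steer every agent to $X_2+\frac56\mathbf b$ at time $k\oplus12$, with final speed $s'$. The lengths to be covered are at least $1/18-O(\epsilon)\ge1/A$. The distance from $X_2$ stays at most $5/6<1-\epsilon$, so nobody broadcasts. This proves claim 1.

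Each coordinate has advanced by at most $(1+\epsilon)+1+1+5/6\le4$, and the only backward motion stays above $X_1$. This proves claim 2.

Without the term $-H\Lambda$, the speed $v_{1c}$ is at most $B$, so its integral is at most $C_0$. That term contributes $-2^{-10}H=-2nC_0$, which proves claim 3. ∎

### C. Assembling the objectives

Put $S=\tau_0>0$, and choose $K_0$ with $H\gamma_{K_0}\le\epsilon$. Set every speed equal to $S$ on $(-\infty,St_{K_0}]$. Starting from the origin, the agents are aligned at time $K_0$ with speed $S$.

Let $K_{m+1}=K_m\oplus12$, and write $s_m$ for the speed at time $K_m$. In a window of either kind, the speeds are at most $Bs_m$ and the new intervals have length at most $4s_m$. Hence no $\phi_{ic}$ drops by more than $C_0s_m^2$ on any part of its new interval.

We group the windows into epochs. Each epoch starts and ends at speed $S$, and consists of an ascent followed by a descent.

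*Ascent.* Set
$$s_{m+1}=\max\{s_m/2,\ \tau_{K_{m+1}}\}.$$
Inductively, $s_m\ge\tau_{K_m}$ and $s_{m+1}\le s_m$.

If $s_{m+1}\ge(1-\epsilon)s_m$, then $s_{m+1}=\tau_{K_{m+1}}$, so Lemma S4 applies. We then use a lifting window, choosing the agents in cyclic order. Otherwise we use an ordinary window. Each ordinary window reduces the speed by a factor of at most $1-\epsilon$, so the sum of $s_m^2$ over the ordinary windows of one ascent is at most $S^2/\epsilon$.

Let $\Sigma$ be the running sum of $s_m^2$ over the lifting windows of the current ascent. Its terms are non-increasing and at most $S^2$, so each agent's share is at least $\Sigma/n-S^2$. Put $\Theta=2n+1/\epsilon$. At the end of each window, every $\phi_{ic}$ has changed since the start of the epoch by at least
$$2nC_0\Big(\frac\Sigma n-S^2\Big)-C_0\Sigma-\frac{C_0S^2}\epsilon=C_0(\Sigma-\Theta S^2). \tag{S9}$$

We also have
$$\sum_{K_m\le j<K_{m+1}}\alpha_j\tau_j^2\le13s_m^2 .$$
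Since $\sum\alpha_j\tau_j^2=\infty$, the sum $\Sigma$ reaches $(\Theta+3)S^2$ after finitely many windows. The ascent stops then.

*Descent.* Use ordinary windows with $s_{m+1}=\min\{2s_m,S\}$ until the speed equals $S$. The squares of their initial speeds sum to at most $\frac43S^2$. Each $\phi_{ic}$ therefore loses at most $2C_0S^2$.

By (S9), every epoch raises every $\phi_{ic}$ by at least $C_0S^2$. Within an epoch, $\phi_{ic}$ never falls more than $C_0(\Theta+1)S^2$ below its starting value. All speeds are $H$-Lipschitz and bounded in absolute value by $HS$. It follows that the intervals of definition exhaust $\mathbb R$, that both coordinates of every agent tend to $+\infty$, and that $\phi_{ic}(z)\to\infty$ as $z\to+\infty$.

On the far left $\phi_{ic}'=-S$, so every $f_i$ is coercive. Thus $f_i(w_i(k))\to\infty$ and $f(w_i(k))\to\infty$. At the end of every epoch,
$$\sum_i\nabla f_i(w_i(k))=-nS\,(1,1),$$
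which proves the last assertion. ∎

## S7. Proof of Theorem 6

Sufficiency is Theorem 4. For necessity we consider four exhaustive cases. Let $\psi(w)=\sqrt{1+\|w\|^2}$.

**(C1) fails.** Take $f_i=\psi$ with exact gradients, and start all agents at the same point of norm $1+\sum\alpha_k$. The agents remain identical and travel a distance of at most $\sum\alpha_k$. Hence $R_k\ge n^2/2$ for all $k$.

**(C1) holds and (C3) fails.** By monotonicity, $\gamma_k\ge\gamma_*>0$. Fix $z\ne0$ and $\mu>0$. Take $f_1(w)=\mu\psi(w-z)$ and $f_i=\mu\psi$ for $i\ge2$, with exact gradients. The sum $f$ is strictly convex and coercive. Its minimizer $w^*$ does not depend on $\mu$, and $w^*\ne z$.

Suppose that $R_k\to0$. Then $\nabla f(w_i(k))\to0$, so $w_i(k)\to w^*$ for every $i$. By (4),
$$\limsup_k\Big\|\frac{w_1(k+1)-w_1(k)}{\alpha_k}+\mu\nabla\psi(w^*-z)\Big\|\le\frac{\lambda_n\sqrt{nd}\,\tau_0}{\gamma_*}.$$
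Choose $\mu$ so that $\mu\|\nabla\psi(w^*-z)\|$ exceeds the right-hand side. Then (C1) makes $w_1(k)$ unbounded, a contradiction.

**(C1) and (C3) hold and (C2) fails.** Here $\alpha_k\to0$. Take $f_i(w)=1+\cos w^1$ and start all agents at $0$. Give them a common noise $\xi_k$ in the first coordinate, with a law depending on the time and the state. Both Assumption 5 and the noise assumptions of [1] allow this. The agents remain identical, and their first coordinate obeys
$$x_{k+1}=x_k+\alpha_k\sin x_k-\alpha_k\xi_k .$$
Use no noise until $\alpha_k\le1/2$, and then alternate between two phases.

*Collection.* Put $y=x_k+\alpha_k\sin x_k$, and let $b$ be the nearest point of $2\pi\mathbb Z$ to $y$, with ties broken upward. Set
$$x_{k+1}=\begin{cases}b&\text{with probability }\alpha_k^2,\\ y-\dfrac{\alpha_k^2}{1-\alpha_k^2}(b-y)&\text{otherwise.}\end{cases}$$
Then $\xi_k$ has conditional mean zero and conditional variance at most $4\pi^2/3$. The points of $2\pi\mathbb Z$ are absorbing. Since $\sum\alpha_k^2=\infty$, there is a deterministic time at which $\mathbb P(x_k\in2\pi\mathbb Z)\ge1/2$. The phase ends then.

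*Release.* Take one step with $\xi_k=\pm1$ equally likely, and then use no noise. On the event just described, the distance from the lattice point starts at a deterministic value in $(0,1/2]$ and follows $z_{j+1}=z_j+\alpha_j\sin z_j$. By (C1), it enters $[\pi/4,3\pi/4]$ at a deterministic time. The phase ends then.

At the end of every release phase, $\mathbb E\sin^2x_k\ge1/4$. Hence $\limsup_k\mathbb ER_k\ge n^2/4$.

In these three cases the noise has bounded variance, the objectives have bounded derivatives of every positive order, and any $d\ge1$ is allowed. This proves the last sentence of the theorem.

**(C1)–(C3) hold and (C4) fails.** Theorem 5 supplies a problem with exact gradients for which $R_k\not\to0$. ∎
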